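# Belief Diversity and the Range of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Prisoner's Dilemma of Lukyanov and Li (2025), a player's trust is the probability he assigns to facing an honest partner, whom it is costly to exploit. They compare partners whose trust is identical with partners whose trust is independent. We fix the population distribution of trust and ask which probabilities of cooperation can arise in equilibrium when partners may be paired, and informed about each other's trust, in any way. When private losses have a nonincreasing density and a nondecreasing hazard rate, we derive a formula for the maximum and show that it is attained by groups with at most two kinds of members. If, in addition, the net gain from defection is at least the largest loss, we obtain the minimum and hence the whole range. If trust has full support, neither identical nor independent trust is then extreme. For losses uniform on $[0,1]$ and a defection payoff $b\ge2$, the maximum is at most $b$ times the minimum, and this factor cannot be lowered.

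## 1 Introduction

Two societies can give the same answers to a survey on trust and still be organized very differently. In one, trusting people deal mostly with each other. In the other, they deal mostly with the suspicious, and may or may not be aware of it. How far apart can the two societies be in how much they cooperate? Which arrangement produces the most cooperation, and which the least?

We address these questions in the model of Lukyanov and Li (2025). A strategic player in a Prisoner's Dilemma may face an honest partner who always cooperates, and he bears a moral cost if he defects against such a partner. His loss from being exploited is private information. Lukyanov and Li compare the ex ante probability of cooperation under *common beliefs*, where partners have the same trust and know it, and under *diverse beliefs*, where trust is independent and private. We consider every arrangement with the given distribution of trust, and every equilibrium of that arrangement.

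Section 3.2 determines the maximum for any payoffs and any atomless distribution of trust, provided that losses have a nonincreasing density and a nondecreasing hazard rate (Proposition 3.2). Under one further monotonicity condition, which uniform losses always satisfy, the optimum uses at most three roles for the players who are tempted to exploit a cooperator (Proposition 3.3). The least trusting defect, and never meet one another. A second class absorbs these defectors. Everyone else faces an undisclosed lottery between an identical partner and a random one. Section 3.3 determines the minimum when the net gain from defection is also at least the largest loss (Proposition 3.4). This is the case on which Lukyanov and Li base their comparison.

The intuition is that a player with little trust cooperates more when he expects a strategic partner to defect, because he then has less to gain by defecting himself. Defectors therefore encourage cooperation, and two defectors who meet waste that effect. The least cooperative arrangement does the reverse: it uses each cooperator to discourage as many others as possible.

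Section 4 draws the consequences, which are simplest for losses uniform on $[0,1]$. If the payoff from defecting against a cooperator is $b\ge3$, the two ends of the range are values of one function at two explicit cutoffs (Proposition 4.1). If $2<b<3$, there are distributions of trust for which a concealed lottery between common and diverse beliefs beats both and is optimal among all arrangements (Proposition 4.2). For every $b\ge2$, the arrangement can change cooperation by a factor of at most $b$, and this bound is sharp (Proposition 4.3).

### 1.1 Literature review

The game and the two benchmarks are due to Lukyanov and Li (2025), whose honest types go back to Frank (1987). They also observe that cooperation decisions are substitutes at low trust and complements at high trust. Kets and Sandroni (2021) study diversity in coordination games, and Hashidate (2026) studies a Prisoner's Dilemma with subjective beliefs about altruism. These papers analyze given belief environments.

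Bounding behavior across information structures is the program of Bergemann and Morris (2013, 2016). There the joint distribution of payoff-relevant variables is given. Here only the marginal distribution of trust is given, and signals cannot depend on private losses. Frick, Iijima and Ishii (2022) describe a society by a symmetric joint distribution of types, as we do. Their best responses are linear, so under correct perceptions the average action does not depend on who meets whom.

The closest work in method is Kolotilin, Corrao and Wolitzky (2025). They assign types to groups, each summarized by one number, and show that groups with two types suffice. In our game this corresponds to random matching within communities, whose members all expect the same behavior from their partners. Our problem is larger, since a player's expectation may differ from his partner's and the two are linked by the matching. We borrow their use of a price function, which builds on Dworczak and Martini (2019), and their idea of recovering a multiplier from it. The new steps are that the multiplier can be taken monotone in the cooperation rate, and that the resulting bound is met by an actual matching.

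Verifying optimality through a dual bound is also familiar from Smolin and Yamashita (2022). Arieli, Babichenko and Sandomirskiy (2024) connect multi-receiver persuasion to optimal transport when higher-order beliefs do not affect actions. The division into contributors and free riders under strategic substitutes recalls Bramoullé and Kranton (2007), who take the network as given.

Section 2 sets out the model. Section 3 characterizes the two ends of the range, and Section 4 compares them with the benchmarks. Section 5 discusses the scope of the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Two agents choose between cooperation ($C$) and defection ($D$). An honest agent always plays $C$. A strategic agent with loss $\ell$ has the following payoffs.

| | Strategic partner, $D$ | Strategic partner, $C$ | Honest partner |
|---|---|---|---|
| $D$ | $0$ | $b$ | $b-m$ |
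| $C$ | $-\ell$ | $1$ | $1$ |

Here $b>1$ and $m>b-1$. Losses are private, independent draws from a distribution $F$ with a continuous density $f>0$ on $[0,\bar\ell]$. We set $F=1$ above $\bar\ell$ and write $L:[0,1]\to[0,\bar\ell]$ for the inverse of $F$.

An agent believes that his partner is honest with probability $\pi$. Put
$$\tau=b-1,\qquad x=(1+m-b)\frac{\pi}{1-\pi}\in[0,\infty].$$
We call $x$ the agent's *trust*. He is a *pessimist* if $x<\tau$, that is, if $\pi<(b-1)/m$, and an *optimist* otherwise. Trust has an atomless distribution $G$ with $G(\tau)>0$.

**Definition 2.1.** A *belief structure* consists of a symmetric distribution of signal pairs $(s_1,s_2)$, independent of the losses, and a measurable map $x(\cdot)$ such that $x(s_i)$ has distribution $G$. Agent $i$ observes $s_i$ and has trust $x(s_i)$. Conditional on his partner being strategic, he expects $s_j$ to follow its conditional distribution given $s_i$.

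Common beliefs correspond to $s_1=s_2=x$, and diverse beliefs to independent signals $s_i=x_i$. We call a partner who has the same signal a *twin*.

Suppose an agent expects a strategic partner to cooperate with probability $p$. His gain from $C$ over $D$ has the sign of $x-\tau p-(1-p)\ell$. We can therefore describe his behavior by his *rate* $a$, the probability that he cooperates given his signal. The rate $a$ is a best response to $p$ exactly when
$$a>0\ \Rightarrow\ x\ge\tau p+(1-p)L(a),\qquad a<1\ \Rightarrow\ x\le\tau p+(1-p)L(a).\tag{2.1}$$

**Definition 2.2.** An *equilibrium* is a measurable map $a(\cdot)$ such that, almost surely, $a(s_i)$ is a best response to $p(s_i)=\mathbb E[a(s_j)\mid s_i]$. Its *probability of cooperation* is $\mathbb E[a(s_i)]$.

This definition covers asymmetric structures and equilibria as well: assign the two positions by a fair coin and include the position in the signal.

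The probabilities of cooperation that arise across all belief structures and equilibria form an interval, since one can randomize publicly between two structures. We denote its endpoints by $\underline p$ and $\overline p$.

**Assumption 2.3.** The density $f$ is nonincreasing, and the hazard rate $h=f/(1-F)$ is nondecreasing.

The hazard rate condition is the one used by Lukyanov and Li. Uniform, truncated exponential and truncated half-normal losses satisfy both conditions.

## 3 Characterization of the Range

### 3.1 Preliminary observations

For a pessimist with trust $x$ and a rate $a\in[0,F(x)]$, define
$$P(a,x)=\frac{x-L(a)}{\tau-L(a)},\qquad n(a)=(\tau-L(a))\,f(L(a)).$$
Thus $P(a,x)$ is the expectation at which an agent with loss $L(a)$ is indifferent.

**Lemma 3.1.** *Let $x<\tau$.*

1. *A rate $a$ is a best response to $p$ if and only if $a\le F(x)$, $p\le P(a,x)$ when $a>0$, and $p\ge P(a,x)$ when $a<1$.*
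2. *We have $\partial P/\partial a=-(1-P)/n(a)<0$. The equation $P(a,x)=a$ has a unique solution $c(x)$. The function $c$ is continuous and strictly increasing, with $c(0)=0$ and $c(x)<F(x)$ for $x>0$.*
3. *Under Assumption 2.3, $n$ is nonincreasing, $P$ is strictly concave in $a$, and $c$ is convex.*

*Proof.* See Appendix A.1.

The rate $c(x)$ is the symmetric equilibrium under common beliefs. Optimists who meet their twins can cooperate fully, so we set $c(x)=1$ for $x\ge\tau$. If $\bar\ell\le\tau$, cooperation is dominant for every $x>\tau$.

### 3.2 Maximal cooperation

For a nonincreasing function $\Lambda:[0,1]\to[0,1]$, set $\psi_\Lambda(x)=1$ for $x\ge\tau$, and
$$\psi_\Lambda(x)=\max\Big\{\sup_{0\le a\le1}a\Lambda(a),\ \sup_{0\le a\le F(x)}\big[a+\Lambda(a)\big(P(a,x)-a\big)\big]\Big\}\quad\text{for }x<\tau.\tag{3.1}$$
The first term is the value of using the agent as a defector. The second is his own cooperation, plus a credit for tolerating a partner more cooperative than himself, or minus a charge for needing a less cooperative one.

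**Proposition 3.2.** *Under Assumption 2.3, for every $b>1$,*
$$\overline p=\inf_\Lambda\int\psi_\Lambda\,dG,\tag{3.2}$$
*where $\Lambda$ ranges over the nonincreasing functions from $[0,1]$ to $[0,1]$. The value $\overline p$ is attained by a structure that divides the population into publicly known groups, each using at most two private signals.*

*Proof.* See Appendix A.2.

Each $\psi_\Lambda$ is nondecreasing, so an upward shift in the distribution of trust never lowers $\overline p$. This holds even though, as Lukyanov and Li show, raising one agent's trust can lower his partner's cooperation.

To describe the optimum more concretely, consider three roles for a pessimist.

- A *defector* has rate $0$ and always meets a host.
- A *host* has a rate $a>c(x)$. He meets a defector with probability $\rho(a,x)=1-P(a,x)/a$, and his twin otherwise.
- A *mixer* enters a single random-matching pool of mixers with some probability $r(x)$, and meets his twin otherwise.

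Hosts and mixers are not told the outcomes of their lotteries. For $0<x<\tau$, let
$$H_\kappa(x)=\max_{c(x)\le a\le F(x)}[a-\kappa\rho(a,x)],\qquad M_\lambda(x)=\max_{0\le a\le F(x)}[a+\lambda(P(a,x)-a)].$$
Also let $\sigma(\ell)=(\tau-\ell)h(\ell)$ for $\ell<\min\{\tau,\bar\ell\}$. This is the absolute slope of the best response at a common-belief equilibrium with loss threshold $\ell$.

**Proposition 3.3.** *Suppose Assumption 2.3 holds and $\sigma$ is monotone. Then $\overline p$ is attained by a structure in which each agent observes only his own trust, optimists meet their twins, and every pessimist is a defector, a host or a mixer. The defectors, if there are any, are the least trusting agents.*

1. *If $\sigma$ is nondecreasing,*
$$\overline p=1-G(\tau)+\min_{\kappa,\lambda\ge0}\int_0^\tau\max\{\kappa,H_\kappa,M_\lambda\}\,dG.$$
2. *If $\sigma$ is nonincreasing, all mixers can be matched with their twins, and*
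$$\overline p=1-G(\tau)+\min_{\kappa\ge0}\int_0^\tau\max\{\kappa,H_\kappa\}\,dG.$$

*Proof.* See Appendix A.3.

For uniform losses, $\sigma(\ell)=(\tau-\ell)/(\bar\ell-\ell)$. Part 1 then applies when $b\ge1+\bar\ell$, and part 2 applies otherwise. The search over all belief structures reduces to a convex problem in at most two numbers.

### 3.3 Minimal cooperation

Define
$$A(t)=\int_t^\infty F(x)\,dG(x),\qquad B(t)=\int_0^t\frac{x}{\tau}\,dG(x).$$
The agents above $t$ supply cooperation $A(t)$ when they expect strategic partners to defect. The agents below $t$ must face total cooperation of at least $B(t)$ if they are all to defect.

**Proposition 3.4.** *Suppose Assumption 2.3 holds and $b\ge1+\bar\ell$. Let $\underline t$ be the largest $t\in[0,\tau]$ with $B(t)\le A(t)$. Then*
$$\underline p=A(\underline t).$$
*This value is attained with each agent observing only his own trust. Agents below $\underline t$ defect, agents above it have rate $F(x)$, and pessimists above it meet only defectors.*

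*Proof.* See Appendix A.4.

Under these hypotheses, the attainable probabilities of cooperation are exactly those in $[\underline p,\overline p]$.

## 4 Comparison with Common and Diverse Beliefs

In this section $b\ge1+\bar\ell$. For $x\neq\tau$ the best response is then continuous and nonincreasing in $p$, so each benchmark has a unique symmetric equilibrium. We write $p_{\rm c}$ and $p_{\rm d}$ for the probabilities of cooperation under common and diverse beliefs.

### 4.1 Large gains from defection

When the gain from defection is large, no pool is needed and the maximum has the same form as the minimum.

**Proposition 4.1.** *Suppose $(\tau-\ell)f(\ell)\ge1$ on $[0,\bar\ell]$. Assumption 2.3 is not required. Put $\rho^*(x)=\min\{1,(\tau-x)/(\tau-\bar\ell)\}$, and let $\overline t\in(0,\tau)$ solve*
$$G(\overline t)=\int_{\overline t}^{\tau}\rho^*\,dG.\tag{4.1}$$
*Then $\overline p=A(\overline t)$. It is attained when agents below $\overline t$ are defectors, the other pessimists are hosts with rate $F(x)$, and optimists meet their twins.*

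*Proof.* See Appendix A.5.

For losses uniform on $[0,1]$, the hypothesis is $b\ge3$. Both ends of the range then split society into a defecting lower class and a cooperating upper class. At the maximum, two defectors never meet. At the minimum, two cooperating pessimists never meet.

### 4.2 Moderate gains from defection

For smaller $b$, the optimum can consist of mixers alone.

**Proposition 4.2.** *Let losses be uniform on $[0,1]$, let $2<b<3$, and let $G(\tau)=1$. Define $p^*\in(0,1)$, $\gamma$ and $a^*$ by*
$$(1-p^*)(\tau-p^*)=\Big(\int\sqrt{\tau-x}\,dG\Big)^2,\qquad\gamma=\frac{1-p^*}{\tau-p^*},\qquad a^*(x)=\tau-\sqrt{\frac{\tau-x}{\gamma}}.$$
*If $\tau/2\le a^*\le1$ on the support of $G$, then*
$$\overline p=p^*>\max\{p_{\rm c},p_{\rm d}\}.$$
*The maximum is attained when partners have identical trust with probability $\gamma$ and independent trust otherwise, without being told which. The unique symmetric equilibrium of this structure is $a^*$.*

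*Proof.* See Appendix A.6.

As the support of $G$ shrinks to a point $x_0$, the rates $a^*$ converge to $c(x_0)$. The hypothesis therefore holds whenever the support is close enough to some $x_0\in(\tau/2+\tau^2/4,\ \tau)$.

### 4.3 The width of the range

**Proposition 4.3.** *Suppose Assumption 2.3 holds and $b\ge1+\bar\ell$.*

1. *If $G$ has full support, both $p_{\rm c}$ and $p_{\rm d}$ lie strictly between $\underline p$ and $\overline p$.*
2. *We have $\overline p\le(1+\tau f(0))\,\underline p$.*
3. *For losses uniform on $[0,1]$, the factor in part 2 equals $b$ and cannot be lowered. If $\pi$ is also uniform on $[0,1]$, then $p_{\rm d}/p_{\rm c}\to b$ as $m\downarrow b-1$.*

*Proof.* See Appendix A.7.

Table 1 illustrates these results in the parametric case of Lukyanov and Li. The benchmarks are ranked differently in the two rows. In both rows, the range is more than six times the gap between them.

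| $(b,m)$ | $\underline p$ | $p_{\rm c}$ | $p_{\rm d}$ | $\overline p$ |
|---|---|---|---|---|
| $(3,\ 2.1)$ | 0.080 | 0.125 | 0.138 | 0.224 |
| $(3,\ 3)$ | 0.333 | 0.505 | 0.459 | 0.638 |

*Table 1: $\ell$ and $\pi$ uniform on $[0,1]$. The benchmarks are computed from (A.6).*

## 5 Discussion: Scope and Directions for Future Work

### 5.1 Equilibrium selection

The bounds range over all equilibria, as is appropriate for an observer who knows payoffs and the distribution of trust but nothing else. A structure that attains a bound may have other equilibria too. We do not claim that a planner can always force either endpoint.

### 5.2 Other payoffs and loss distributions

When $b<1+\bar\ell$, an optimist's rate is still at least $F(x)$, and the argument in Appendix A.4 still gives $\underline p\ge A(\underline t)$. The construction that attains this bound can fail, however, and we leave the exact minimum in that case open.

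Without Assumption 2.3, the right-hand side of (3.2) remains an upper bound on cooperation. Proposition 4.1 gives one case in which it is attained regardless. We do not know whether groups with two signals suffice for every $F$.

## 6 Conclusion

A distribution of trust is compatible with an interval of probabilities of cooperation. Under Assumption 2.3 we have found its upper end for all payoffs, and its lower end when the net gain from defection is at least the largest loss. In the uniform example of Lukyanov and Li, both of their benchmarks lie strictly inside the interval. Whom the least trusting agents meet can matter considerably more than whether beliefs are common or independent.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

If $a>0$ is a best response, then $\tau>x\ge\tau p+(1-p)L(a)$. This forces $L(a)<\tau$ and then $L(a)\le x$, that is, $a\le F(x)$. For $a\le F(x)$,
$$x-\tau p-(1-p)L(a)=(\tau-L(a))(P(a,x)-p),$$
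which gives part 1.

The derivative in part 2 follows from $1-P=(\tau-x)/(\tau-L(a))$. The function $P(a,x)-a$ is strictly decreasing and equals $x/\tau$ at $a=0$. For $x>0$ it is negative at $a=F(x)$, because either $P=0$ or $a=1>P$ there. This gives $c(x)$. With $\xi(a)=\tau a+(1-a)L(a)$, we have, whenever $L(a)<\tau$,
$$P(a,x)-a=\frac{x-\xi(a)}{\tau-L(a)},\qquad\xi'(a)=\tau-L(a)+\frac{1-a}{f(L(a))}>0.\tag{A.1}$$
Hence $c$ is the inverse of $\xi$, and is continuous and strictly increasing.

Under Assumption 2.3, $n$ is a product of positive nonincreasing functions. So $(1-P)/n$ is strictly increasing in $a$, and $P$ is strictly concave. Also $\xi'=\tau-L+1/h(L)$ is decreasing, so $\xi$ is concave and $c$ is convex. ∎

We will use the following consequence of part 2:
$$P(a,x)<a\quad\Longrightarrow\quad P(a,x)<c(x)<a.\tag{A.2}$$

### A.2 Proof of Proposition 3.2

**Step 1: The upper bound.** This step does not use Assumption 2.3. Fix $\Lambda$ and put $\kappa=\sup_a a\Lambda(a)\le1$. Define
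$$T(0,a')=\kappa,\qquad T(a,a')=\Lambda(a)(a'-a)\quad\text{for }a>0.$$
The sum $T(a,a')+T(a',a)$ is always nonnegative. It equals $(\Lambda(a)-\Lambda(a'))(a'-a)$ if both rates are positive, $\kappa-a\Lambda(a)$ if $a>0=a'$, and $2\kappa$ if both are zero.

By symmetry, every equilibrium has $\mathbb E\,T(a(s_1),a(s_2))\ge0$. Conditioning on $s_1$ gives
$$\mathbb E\,a\le\mathbb E\big[\kappa\mathbf 1_{\{a=0\}}+(a+\Lambda(a)(p-a))\mathbf 1_{\{a>0\}}\big]\le\int\psi_\Lambda\,dG.\tag{A.3}$$
For pessimists, the last inequality uses Lemma 3.1(1). For optimists, the integrand is at most $1$.

**Step 2: Groups with two signals.** Such a group is described by trust levels $x_i$, rates $a_i$ and expectations $p_i$ for its signals $i=1,2$, together with a symmetric probability distribution $(e_{ij})$ on signal pairs. With $\mu_i=e_{i1}+e_{i2}$, we require (2.1) and $\mu_ip_i=e_{i1}a_1+e_{i2}a_2$. These descriptions form a compact set.

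A probability measure on this set defines a belief structure and an equilibrium, with the group drawn publicly. The resulting distribution of trust and probability of cooperation are affine and weakly continuous in the measure. For any distribution $G'$ on $[0,\infty]$, let $V(G')$ be the greatest probability of cooperation obtained in this way. It is attained by compactness, and common beliefs show that $V(G')\ge\int c\,dG'$.

**Lemma A.1.** *Let $x_1,x_2<\tau$, and let $\mu_1,\mu_2>0$ sum to one. Let $a_i\in[0,F(x_i)]$ and $P_i=P(a_i,x_i)$ satisfy*
$$a_1\le a_2,\qquad P_2\le a_2,\qquad\mu_1(P_1-a_1)+\mu_2(P_2-a_2)\ge0.\tag{A.4}$$
*Under Assumption 2.3, $V(\mu_1\delta_{x_1}+\mu_2\delta_{x_2})\ge\mu_1a_1+\mu_2a_2$.*

*Proof.* By compactness, we may assume that $(a_1,a_2)$ maximizes $\mu_1a_1+\mu_2a_2$ subject to (A.4).

If $P_2=a_2$, then $a_2=c(x_2)$ and $a_1\le c(x_1)$. If $a_1=a_2=a$, then (A.1) gives $\xi(a)\le\mu_1x_1+\mu_2x_2$, so $a\le\mu_1c(x_1)+\mu_2c(x_2)$ by convexity of $c$. In both cases, common beliefs prove the claim.

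Otherwise $a_1<a_2$ and $P_2<a_2$. Then $P_1>a_1$, so $a_1<F(x_1)$. The last inequality in (A.4) must bind, or $a_1$ could be raised.

Suppose $P_1>P_2$. Raise $a_1$ by $\varepsilon/\mu_1$ and lower $a_2$ by $\varepsilon/\mu_2$. The objective is unchanged, while the left side of the last inequality changes by
$$\varepsilon\Big(\frac{1-P_2}{n(a_2)}-\frac{1-P_1}{n(a_1)}\Big)+o(\varepsilon).$$
This is positive for small $\varepsilon$, because $n$ is nonincreasing. We could then raise $a_1$ further, a contradiction.

Hence $a_1<P_1\le P_2<a_2$. Set
$$e_{12}=e_{21}=\frac{\mu_1(P_1-a_1)}{a_2-a_1}=\frac{\mu_2(a_2-P_2)}{a_2-a_1}\le\min\{\mu_1,\mu_2\},\qquad e_{ii}=\mu_i-e_{12}.$$
Then $p_i=P_i$ for both signals, so the rates form an equilibrium. ∎

**Step 3: Constructing $\Lambda$.** The set $\{(G',y):y\le V(G')\}$ is convex and weakly closed. Fix $\varepsilon>0$ and separate the point $(G,V(G)+\varepsilon)$ strictly from this set. The coefficient on $y$ is positive, because $(G,V(G))$ belongs to the set. We obtain a continuous function $\psi$ on $[0,\infty]$ with
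$$\int\psi\,dG'\ge V(G')\ \text{ for all }G',\qquad\int\psi\,dG=V(G)+\varepsilon.\tag{A.5}$$
In particular, $\psi\ge c$.

Call $(a',x')$ *admissible* if $x'<\tau$, $a'\le F(x')$ and $P'=P(a',x')<a'$. For such a pair put
$$R(a',x')=\frac{a'-\psi(x')}{a'-P'}.$$
By (A.2), $R\le1$. Let $\Lambda(a)$ be the supremum of $0$ and of $R(a',x')$ over admissible pairs with $a'\ge a$. Then $\Lambda$ is nonincreasing with values in $[0,1]$. Fix $x<\tau$. We bound the two terms in (3.1) by $\psi(x)$.

*First, $a+\Lambda(a)(P-a)\le\psi(x)$ for $a\le F(x)$, where $P=P(a,x)$.* If $P<a$, this follows from $\Lambda(a)\ge R(a,x)$. If $P=a$, it follows from $\psi\ge c$. If $P>a$, then $a<c(x)\le\psi(x)$. Take any admissible pair with $a'\ge a$, and apply Lemma A.1 to $(a,x)$ and $(a',x')$ with masses proportional to $1/(P-a)$ and $1/(a'-P')$. Together with (A.5), this yields
$$R(a',x')\le\frac{\psi(x)-a}{P-a}.$$
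Taking the supremum proves the claim.

*Second, $a\Lambda(a)\le\psi(x)$ for all $a$.* It suffices to show that $a'R(a',x')\le\psi(x)$ for every admissible pair. If $a'<x/\tau$, the first claim at $a=0$ gives $a'R\le\Lambda(0)x/\tau\le\psi(x)$.

If $a'\ge x/\tau$, put $\rho=1-P'/a'$. Form a group of hosts with trust $x'$ and rate $a'$, and defectors with trust $x$, in the proportions $1:\rho$. Hosts expect $(1-\rho)a'=P'$, and defectors expect $a'\ge P(0,x)$, so this is an equilibrium. By (A.5), $a'\le\psi(x')+\rho\psi(x)$, which is the required inequality.

Thus $\psi_\Lambda\le\psi$ below $\tau$. From $\tau$ on, the same holds because $\psi\ge c=1$. Combining this with Step 1,
$$V(G)\le\overline p\le\int\psi_\Lambda\,dG\le V(G)+\varepsilon.$$
Letting $\varepsilon\to0$ proves both assertions. ∎

### A.3 Proof of Proposition 3.3

**Step 1: The upper bound.** In case 1, let $\Lambda_0\equiv\lambda$. In case 2 we must have $\tau\le\bar\ell$, since otherwise $\sigma$ is unbounded near $\bar\ell$. In that case let $\Lambda_0(a)=\sigma(L(a))/(1+\sigma(L(a)))$ when $L(a)<\tau$, and $\Lambda_0(a)=0$ otherwise. In both cases $\Lambda_0$ is nonincreasing.

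Let $\Psi(x)$ denote the integrand in the proposition. Then
$$a+\Lambda_0(a)(P(a,x)-a)\le\Psi(x)\qquad\text{for }a\le F(x).\tag{$*$}$$
In case 1, this holds by the definition of $M_\lambda$. In case 2, (A.1) shows that the left side is $a+(x-\xi(a))/\xi'(a)$. By concavity of $\xi$, this is at most $c(x)\le H_\kappa(x)$.

Take $\Lambda(a)=\min\{1,\Lambda_0(a),\kappa/a\}$, with $\kappa/0=\infty$. Then $a\Lambda(a)\le\kappa\le\Psi(x)$. If $P\ge a$, then $(*)$ bounds $a+\Lambda(a)(P-a)$ by $\Psi(x)$. If $P<a$, this expression equals one of $P$, $a+\Lambda_0(a)(P-a)$ and $a-\kappa\rho(a,x)$. Each is at most $\Psi(x)$, the first by (A.2). So $\psi_\Lambda\le\Psi$ on $(0,\tau)$, and (A.3) shows that the stated expressions bound $\overline p$ for all nonnegative multipliers.

**Step 2: An auxiliary program.** Assign to each $x\in(0,\tau)$ a role and a rate, represented by one of the vectors
$$(0,1,0)\ \text{ (defector)},\qquad(a,-\rho(a,x),0)\ \text{ (host)},\qquad(a,0,P(a,x)-a)\ \text{ (mixer)}.$$
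Hosts have $a\in(c(x),F(x)]$. Mixers have $a\in[0,F(x)]$ in case 1, and $a=c(x)$ in case 2. Maximize the integral of the first coordinate, subject to the integrals of the other two being nonnegative. In case 2 the third coordinate is zero and is dropped.

For each $x$, the available vectors form a closed subset of $[-1,1]^3$. The integrals of the measurable selections of a bounded, closed-valued correspondence under an atomless measure form a compact convex set (Aumann, 1965). So a solution exists.

The constraints can be met strictly. In case 1, use defectors and mixers with rate $0$. In case 2, use defectors only. There are therefore multipliers $\kappa,\lambda\ge0$ satisfying complementary slackness, such that almost every agent's vector maximizes its product with $(1,\kappa,\lambda)$. This maximum is $\Psi(x)$, so the value of the program is $\int_0^\tau\Psi\,dG$. We ignore the exceptional null set.

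Both constraints bind. This is immediate when the multiplier is positive. If $\kappa=0$, nobody is a defector, since $c(x)>0$, and the constraint then excludes hosts. If $\lambda=0$ in case 1, every mixer chooses $a=F(x)>P$, and the constraint then excludes mixers.

It remains to turn the solution into an equilibrium.

**Step 3: Defectors and hosts.** The mass of defectors equals the integral of $\rho$ over hosts, so they can be matched as described. Each host then expects $P(a,x)$ and is best responding.

Suppose defectors have positive mass. Then $\kappa>0$ and hosts exist. For a defector with trust $x$, $(*)$ at $a=0$ gives $\Lambda_0(0)x/\tau\le\kappa$. For a host with rate $a$, $(*)$ gives $a-\Lambda_0(a)a\rho\le a-\kappa\rho$, so $\kappa\le a\Lambda_0(0)$. Hence $\Lambda_0(0)>0$, and every host's rate is at least $x/\tau$ for every defector's $x$. So the defectors are best responding.

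The value of the best role other than defector is then strictly increasing in $x$. For mixers this holds because $\lambda>0$ in case 1, and because $c$ is strictly increasing in case 2. A host whose trust rises to $x'$ can keep his rate $a$ with a smaller $\rho$, unless $c(x')\ge a$, in which case he does better as a mixer with rate $c(x')$. Since a defector's value is the constant $\kappa$, the defectors are the least trusting agents.

**Step 4: Mixers.** Mixers with $P=a$ meet their twins. This completes case 2.

In case 1, suppose the remaining mixers have positive mass. Then $\lambda>0$, and $P-a$ takes both signs. Take one mixer with $P_1>a_1$ and one with $P_2<a_2$. The first can raise his rate and the second can lower his. With $\gamma=(1-\lambda)/\lambda$, their first-order conditions give
$$1-P_1\ge\gamma n(a_1),\qquad1-P_2\le\gamma n(a_2).$$
So $\gamma>0$ and
$$\frac{1-a_1}{n(a_1)}>\gamma>\frac{1-a_2}{n(a_2)}.$$
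Since $(1-a)/n(a)=1/\sigma(L(a))$ is nonincreasing, $a_1<a_2$. Since $n$ is nonincreasing, the first-order conditions then give $P_1\le P_2$.

This holds for every such pair, so there is a single number $\hat a$ with $a_1<P_1\le\hat a\le P_2<a_2$ for all of them. Let each of these mixers enter the pool with probability
$$r=\frac{a-P}{a-\hat a}\in(0,1].$$
Integrating over mixers, $\int r(a-\hat a)\,dG=\int(a-P)\,dG=0$. The average rate in the pool is therefore $\hat a$, and each mixer expects $(1-r)a+r\hat a=P$. All mixers are best responding.

With the optimists cooperating fully, this equilibrium attains the bound of Step 1. ∎

### A.4 Proof of Proposition 3.4

Write $t=\underline t$. By continuity, $t>0$, and either $t=\tau$ or $A(t)=B(t)$. Also $G(t)<1$, since otherwise $B(t)>0=A(t)$.

**The bound.** Fix an equilibrium. Agents with $x>\tau$ have rate $1=F(x)$, which proves the bound if $t=\tau$.

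Suppose $t<\tau$, and put $u=a/F(x)\in[0,1]$. Almost surely,
$$p\ge(1-u)\,x/\tau.$$
This is trivial if $u=1$. If $u<1$, the agent is a pessimist and $p\ge P(a,x)$. The inequality then follows from concavity of $P$, together with $P(0,x)=x/\tau$ and $P(F(x),x)\ge0$. It is strict when $0<u<1$.

Choose $\theta\in(0,1)$ with $(1-\theta)F(t)=\theta t/\tau$. Since $F(x)/x$ is nonincreasing, $\theta x/\tau\le(1-\theta)F(x)$ below $t$, and the reverse inequality holds above $t$. Symmetry gives $\mathbb E\,p=\mathbb E\,a$. Hence
$$\mathbb E\,a=(1-\theta)\mathbb E\,a+\theta\,\mathbb E\,p\ge\mathbb E\Big[u(1-\theta)F(x)+(1-u)\frac{\theta x}{\tau}\Big]\ge(1-\theta)A(t)+\theta B(t)=A(t).$$

**Attainment.** Give rate $0$ to agents below $t$ and rate $F(x)$ to those above. The average rate in the upper class is
$$\bar a=\frac{A(t)}{1-G(t)}\ge F(t)\ge\frac t\tau,$$
where the last inequality uses concavity of $F$ and $F(\tau)=1$.

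Let an agent with $x<t$ meet a random member of the upper class with probability $x/(\tau\bar a)\le1$, and his twin otherwise. He expects $x/\tau$, so rate $0$ is a best response.

These meetings use a fraction $B(t)/A(t)$ of the upper class. If $t<\tau$, they use all of it. Its members then expect $0$, and $F(x)$ is their best response. If $t=\tau$, match the remainder with their twins. Cooperation is dominant for the whole upper class in that case. ∎

### A.5 Proof of Proposition 4.1

The hypothesis implies $\tau>\bar\ell$ and $f\ge1/\tau$, so $F(x)\ge x/\tau$ for $x\le\tau$. Equation (4.1) has a solution in $(0,\tau)$ by continuity. For $0<x<\tau$, either $\rho^*(x)=1$ or $F(x)=1$, and
$$P(F(x),x)=1-\rho^*(x)=(1-\rho^*(x))F(x).$$
So a host with rate $F(x)$ meets a defector with probability $\rho^*(x)$, and (4.1) makes the matching feasible. Defectors expect at least $F(\overline t)\ge\overline t/\tau$. We thus have an equilibrium with probability of cooperation $A(\overline t)$.

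For the converse, put
$$\lambda=\frac1{1+\rho^*(\overline t)},\qquad\kappa=\lambda F(\overline t),\qquad\Lambda(a)=\min\{\lambda,\kappa/a\}.$$
Fix $x\in[\overline t,\tau)$, and write $F=F(x)$ and $\rho^*=\rho^*(x)$. Since $n\ge1$, we have $|\partial P/\partial a|\le1-P\le\rho^*$. Hence $P(a,x)\le F-\rho^*a$, and
$$a+\Lambda(a)(P-a)\le v(a):=a+\Lambda(a)\big(F-(1+\rho^*)a\big).$$
On $[0,F(\overline t)]$, the slope of $v$ is $1-\lambda(1+\rho^*)\ge0$. On $[F(\overline t),F]$, we have $a\ge\kappa$ and
$$v(a)=F-\kappa\rho^*-\frac{(a-\kappa)(F-a)}{a}\le F-\kappa\rho^*.$$

The function $F(x)-\kappa\rho^*(x)$ is nondecreasing and equals $\kappa$ at $\overline t$. So it bounds $\psi_\Lambda$ on $[\overline t,\tau)$. By monotonicity of $\psi_\Lambda$, we also have $\psi_\Lambda\le\kappa$ below $\overline t$. Now (A.3) and (4.1) give $\overline p\le A(\overline t)$. ∎

### A.6 Proof of Proposition 4.2

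The definitions give $\int a^*\,dG=p^*$. In the proposed structure, an agent with trust $x$ therefore expects
$$\gamma a^*(x)+(1-\gamma)p^*=1-\gamma(\tau-a^*(x))=1-\frac{\tau-x}{\tau-a^*(x)}.$$
Thus (2.1) holds with equality, $a^*$ is an equilibrium, and this expectation is $P(a^*(x),x)$.

Suppose another equilibrium differs from $a^*$ by $\Delta a$, with expectations differing by $\Delta p=\gamma\Delta a+(1-\gamma)\mathbb E\,\Delta a$. Best responses are nonincreasing, so $0\ge\mathbb E[\Delta a\,\Delta p]\ge\gamma\,\mathbb E[(\Delta a)^2]$. This proves uniqueness.

Take $\Lambda\equiv\lambda=1/(1+\gamma)$. The function $a+\lambda(P-a)=\lambda(\gamma a+P)$ is strictly concave, and its derivative vanishes at $a^*(x)$. Its value there is $\lambda(1+\gamma(2a^*-\tau))\ge\lambda$, so this value is $\psi_\Lambda(x)$. Since $P(a^*(x),x)-a^*(x)$ has mean zero, $\int\psi_\Lambda\,dG=p^*$. By (A.3), $\overline p=p^*$.

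We have $a^*>\tau/2$ almost everywhere. Equality in (A.3) therefore requires $a=a^*(x)$ and $p=\gamma a^*(x)+(1-\gamma)p^*$ almost surely. Because $a^*$ is not constant and $0<\gamma<1$, this rules out both $p=a$ and a constant $p$. So neither benchmark attains the maximum. ∎

### A.7 Proof of Proposition 4.3

**Part 1.** We have $0<p_{\rm d}<1$. Under either benchmark, a positive mass of pessimists has $0<a<F(x)$. Under diverse beliefs, these include the agents just above $\tau p_{\rm d}$. The bound in Appendix A.4 is then strict, whether $\underline t=\tau$ or $\underline t<\tau$. So both benchmarks exceed $\underline p$.

Under diverse beliefs, agents with $x<\tau p_{\rm d}$ defect. Replace the meetings in which both partners are of this kind by meetings of twins, and tell the agents concerned. They can now play $c(x)>0$. The remaining defectors face more cooperation than before and still defect, and nobody else's expectation changes. Hence $p_{\rm d}<\overline p$.

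Under common beliefs, choose $\delta>0$ with $F-c\ge\delta$ on $J=[\tau/3,2\tau/3]$. Take $\varepsilon\in(0,\tau/3)$ so small that $c(\varepsilon)<\delta$ and $G(\varepsilon)\le\int_J\rho(F(x),x)\,dG$. Make the agents below $\varepsilon$ defectors. Make just enough agents in $J$ hosts with rate $F(x)$ to absorb them, and tell these agents their role.

This is an equilibrium, since $F\ge1/3>\varepsilon/\tau$ on $J$. Hosts are at least as numerous as defectors, so cooperation rises by at least $(\delta-c(\varepsilon))G(\varepsilon)>0$. Hence $p_{\rm c}<\overline p$.

**Part 2.** Every rate is at most $F(x)$, and $F(x)\le f(0)x$. Therefore
$$\overline p\le A(0)\le A(\underline t)+\tau f(0)B(\underline t)\le(1+\tau f(0))\,\underline p.$$

**Part 3.** Let $k=1+m-b$. For uniform $\pi$, we have $\Pr(x\ge y)=k/(k+y)$. So
$$p_{\rm c}=\int_0^1\frac{k\,da}{k+ba-a^2},\qquad p_{\rm d}=\frac{k}{1-p_{\rm d}}\ln\Big(1+\frac{1-p_{\rm d}}{k+\tau p_{\rm d}}\Big).\tag{A.6}$$
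As $k\downarrow0$, the first expression is asymptotic to $(k/b)\ln(1/k)$.

Also $p_{\rm d}\le A(0)=k\ln(1+1/k)$. Hence $p_{\rm d}\to0$ and $\ln(k+\tau p_{\rm d})\sim\ln k$. The second equation then gives $p_{\rm d}\sim k\ln(1/k)$, so $p_{\rm d}/p_{\rm c}\to b$. Since $\overline p/\underline p\ge p_{\rm d}/p_{\rm c}$, the factor $b$ cannot be lowered. ∎
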